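# A SHORT PROOF OF THE QUADRATIC CONVERGENCE OF INTERIOR–POINT NEWTON ALGORITHMS FOR DISCRETIZED OPTIMAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vicente studied one affine–scaling and two primal–dual interior–point Newton algorithms for discretized optimal control problems with bounds on states and controls. For problems with Lipschitz second derivatives and a nonsingular state Jacobian, his theorems give a q–quadratic rate at nondegenerate regular points satisfying the second–order sufficient conditions. We deduce all three theorems from one elementary estimate, which is proved in full. The affine–scaling step is exactly the uncentered primal–dual step taken with the bound multipliers set to the positive part of the gradient of the Lagrangian. The reduced primal–dual step is exactly the primal–dual step taken with the equality multipliers given by the adjoint equation. Both substitutions are locally Lipschitz and preserve the norm of the residual. The proof therefore needs no estimate of the discontinuous scaling matrix, no nonsmooth analysis, and no derivative of a null–space basis.

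**Keywords.** Interior–point algorithms, Newton's method, affine scaling, primal dual, local convergence, state constraints.

**AMS subject classifications.** 49M37, 90C30, 90C51

**1. Introduction.** Discretizing an optimal control problem with bounds on the states $y\in\mathbb{R}^m$ and the controls $u\in\mathbb{R}^{n-m}$ leads to a nonlinear program of the form

$$\begin{aligned}&\text{minimize} && f(y,u)\\ &\text{subject to} && C(y,u)=0\,,\\ & && y\ge 0\,,\ u\ge 0\,,\end{aligned}\tag{1.1}$$

where $C$ has $m$ components. Vicente [10] derived three interior–point Newton algorithms for (1.1), each from its own form of the first–order conditions. His main results, Theorems 4.1, 5.1, and 5.2 of [10], assert that they converge at a q–quadratic rate under the standard Newton assumptions recalled in Section 2.

Our aim is a short and self–contained proof of these theorems, with the algorithms and the hypotheses unchanged. We show that the three algorithms solve the same linear system, namely the Newton equation of the smooth Karush–Kuhn–Tucker (KKT) mapping. An algorithm that does not carry one of the multipliers as a variable simply recomputes it before each step, as indicated in Table 1.1. Recomputing it enlarges the error by at most a constant factor, and this cannot destroy a quadratic rate.

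TABLE 1.1

*The point at which each algorithm linearizes the KKT mapping. Here $x=(y,u)$, $\ell$ is the Lagrangian, $\lambda$ and $z$ are the multipliers of the equalities and of the bounds, and $\lambda(x,z)$ is the adjoint multiplier (5.1).*

| Algorithm | Iterate | Point of linearization |
|---|---|---|
| Affine scaling | $(x,\lambda)$ | $(x,\ \lambda,\ \max\{\nabla_x\ell(x,\lambda),0\})$ |
| Primal dual | $(x,\lambda,z)$ | $(x,\ \lambda,\ z)$ |
| Reduced primal dual | $(x,z)$ | $(x,\ \lambda(x,z),\ z)$ |

The affine–scaling approach used here is due to Coleman and Li [1], [2], who treated simple bounds. It applies Newton's method to a nondifferentiable equation built from a discontinuous scaling matrix. For the rate of convergence, [10] refers to arguments given in [2] and [3] for narrower classes of problems. A separate analysis for nonlinear programming, which also covers inexact steps, appeared in [11]. For simple bounds, Heinkenschloss, Ulbrich, and Ulbrich [8] and Kanzow and Klug [9] dispense with nondegeneracy by modifying the algorithm. The proof in [9] is short, but it concerns a different scaling and draws on nonsmooth analysis. The local theory of the primal–dual algorithm was developed by El-Bakry, Tapia, Tsuchiya, and Zhang [4] and by Yamashita and Yabe [12], and [10] appeals to [4] for both of its primal–dual rates.

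Several of our ingredients are known. Proposition 2.1 is classical (see [5] and [4, Proposition 4.1]). Proposition 3.1 is essentially the estimate behind [4] and [12]. We prove it in a form that admits zero multipliers, using one identity to bound the step length for active and inactive indices alike. The closest antecedent of Table 1.1 is [10, Remarks 5.1 and 5.2], where the algorithms are compared and their diagonal matrices are seen to agree at a solution. For simple bounds, the affine–scaling direction of Hager, Mair, and Zhang [7] is also written in terms of the positive part of the gradient. Our contribution is to use the correspondence as an exact identity at every iterate, which makes separate analyses of the affine–scaling and reduced algorithms unnecessary.

Section 2 fixes the notation and the hypotheses, and Section 3 contains the estimate. It is applied to the affine–scaling algorithm in Section 4 and to the primal–dual algorithms in Section 5, where algorithms and theorems are numbered as in [10]. Section 6 deals with general equality constraints, and Section 7 is a summary. None of the cited results is used in the proofs.

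**2. Assumptions and optimality conditions.** Write $x=(y,u)$, $w=(x,\lambda,z)$, and $\ell(x,\lambda)=f(x)+\lambda^\top C(x)$. We abbreviate

$$g=\nabla_x\ell(x,\lambda)\,,\qquad H=\nabla^2_{xx}\ell(x,\lambda)\,,\qquad J=\begin{pmatrix}C_y(x)&C_u(x)\end{pmatrix},$$

where $J$ is the Jacobian of $C$, and we omit arguments when they are clear. The subscripts $y$ and $u$ on a vector select its state and control parts. Further, $X=\operatorname{diag}(x)$, $Z=\operatorname{diag}(z)$, $e$ is the vector of ones, and $g^+$ has components $\max\{g_i,0\}$. Norms are Euclidean.

ASSUMPTIONS 2.1. *On an open set containing $\{x:x\ge0\}$:*

1. *$f$ and $C$ have Lipschitz continuous second derivatives;*
2. *$C_y(x)$ is invertible.*

The first–order conditions for (1.1) are $x\ge0$, $z\ge0$, and $F(w)=0$. The KKT mapping $F$ and its Jacobian are

$$F(w)=\begin{pmatrix}g-z\\ C(x)\\ Xz\end{pmatrix},\qquad F'(w)=\begin{pmatrix}H&J^\top&-I\\ J&0&0\\ Z&0&X\end{pmatrix}.$$

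By the first of Assumptions 2.1, $F'$ is locally Lipschitz.

DEFINITION 2.1. *Let $w_*=(x_*,\lambda_*,z_*)$ satisfy the first–order conditions, and let $\mathcal A=\{i:(x_*)_i=0\}$. We say that $w_*$ satisfies the standard Newton assumptions if the following hold at $w_*$.*

- *Regularity: the rows of $J$, together with the rows of the identity matrix indexed by $\mathcal A$, are linearly independent.*
- *Nondegeneracy: $x_*+z_*>0$.*
- *Second–order sufficiency: $p^\top Hp>0$ for every $p\neq0$ with $Jp=0$ and $p_i=0$ for all $i\in\mathcal A$.*

Since $z_*=\nabla_x\ell(x_*,\lambda_*)$, these are the hypotheses that [10] places on the limit point.

PROPOSITION 2.1. *If Assumptions 2.1 hold and $w_*$ satisfies the standard Newton assumptions, then $F'(w_*)$ is nonsingular.*

*Proof.* Let $(p,q,r)$ lie in the null space of $F'(w_*)$, so that

$$Hp+J^\top q=r\,,\qquad Jp=0\,,\qquad Z_*p+X_*r=0\,.$$

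For each $i$, exactly one of $(x_*)_i$ and $(z_*)_i$ is nonzero. Hence $p_i=0$ for $i\in\mathcal A$ and $r_i=0$ for $i\notin\mathcal A$. It follows that $p^\top Hp=p^\top r=0$, and so $p=0$ by second–order sufficiency. Now $J^\top q=r$ with $r$ supported on $\mathcal A$, and regularity gives $q=0$ and $r=0$. □

**3. An estimate for one interior–point Newton step.** Given a centering vector $b\in\mathbb{R}^n$, consider the equation $F'(w)\Delta w=-F(w)+(0,0,b)$ for $\Delta w=(s,\Delta\lambda,\Delta z)$. Its three blocks are

$$g+Hs+J^\top\Delta\lambda=z+\Delta z\,,\tag{3.1}$$

$$Js=-C(x)\,,\tag{3.2}$$

$$X(z+\Delta z)+Zs=b\,.\tag{3.3}$$

All three algorithms use a step length $\alpha=\tau/\theta$, where $\tau\in(0,1)$ and either

$$\theta=\max_i\,\max\{1,\,-s_i/x_i\}\tag{3.4}$$

or

$$\theta=\max_i\,\max\{1,\,-s_i/x_i,\,-\Delta z_i/z_i\}\,.\tag{3.5}$$

Rule (3.4) requires $x>0$ and yields $x+\alpha s>0$. Rule (3.5) requires $z>0$ as well, and also yields $z+\alpha\Delta z>0$.

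PROPOSITION 3.1. *Let Assumptions 2.1 hold, let $w_*$ satisfy the standard Newton assumptions, and fix $\kappa>0$. If $\rho=\|w-w_*\|$ is small enough, then (3.1)–(3.3) has a unique solution. If in addition*

$$x>0\,,\quad z\ge0\,,\quad b\ge0\,,\quad \|b\|\le\kappa\|F(w)\|^2\,,\quad 1-\tau\le\kappa\|F(w)\|\,,$$

*then, with rule (3.4), or with rule (3.5) when $z>0$,*

$$\|w+(\alpha s,\Delta\lambda,\alpha\Delta z)-w_*\|=\mathcal O(\rho^2)\,.\tag{3.6}$$

*The threshold for $\rho$ and the implied constant depend only on the problem, $w_*$, and $\kappa$.*

*Proof.* On a small ball around $w_*$, the matrix $F'(w)$ has a bounded inverse, $F(w)=\mathcal O(\rho)$, and $x_i+z_i\ge\gamma$ for all $i$ and a constant $\gamma>0$. Since $F'$ is Lipschitz there and $b=\mathcal O(\rho^2)$,

$$w+\Delta w-w_*=F'(w)^{-1}\Big(F(w_*)-F(w)-F'(w)(w_*-w)+(0,0,b)\Big)=\mathcal O(\rho^2)\,.\tag{3.7}$$

In particular $\Delta w=\mathcal O(\rho)$. The vector in (3.6) differs from the one in (3.7) by $(1-\alpha)(s,0,\Delta z)$, so it suffices to prove that $1-\alpha=\mathcal O(\rho)$.

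Row $i$ of (3.3) says that $z_i(x_i+s_i)=b_i-x_i\Delta z_i$. Adding $x_i(x_i+s_i)$ to both sides gives

$$(x_i+z_i)(x_i+s_i)\;=\;b_i+x_i^2+x_i(s_i-\Delta z_i)\;\ge\;-x_i\,|s_i-\Delta z_i|\,.$$

Dividing by $x_i(x_i+z_i)$, we obtain

$$-\frac{s_i}{x_i}\;\le\;1+\frac{|s_i-\Delta z_i|}{\gamma}\;=\;1+\mathcal O(\rho)\,.$$

Equation (3.3) is symmetric in $(x,s)$ and $(z,\Delta z)$, so the same bound holds for $-\Delta z_i/z_i$ when $z_i>0$. Thus $1\le\theta\le1+\mathcal O(\rho)$, and

$$0\le 1-\alpha=(\theta-\tau)/\theta\le(\theta-1)+(1-\tau)=\mathcal O(\rho)\,.\qquad\square$$

We call an algorithm with iterates $v$ *locally q–quadratically convergent to $v_*$* if there are $\delta,K>0$ with the following property. From every interior iterate with $0<\|v-v_*\|\le\delta$, the step is uniquely defined, the next iterate is interior, and

$$\|v_{new}-v_*\|\le K\|v-v_*\|^2\,.\tag{3.8}$$

Here "interior" means $x>0$, and also $z>0$ if $z$ is part of the iterate.

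This property implies that every generated sequence converging to $v_*$ does so q–quadratically, which is the assertion made in [10]. It also implies convergence from every interior starting point within distance $\min\{\delta,1/(2K)\}$ of $v_*$, because each step then at least halves the error. The algorithms stop if their residual vanishes. The residual norms will all turn out to equal $\|F(w)\|$, and $w_*$ is an isolated zero of $F$ by Proposition 2.1, so near the solution they can stop only at the solution.

**4. The affine–scaling interior–point Newton algorithm.** For $x>0$, define the diagonal matrices $D$ and $E$ by

$$D_{ii}=\begin{cases}x_i^{1/2}&\text{if } g_i\ge0\,,\\ 1&\text{if } g_i<0\,,\end{cases}\qquad\quad E_{ii}=g_i^+\,.$$

The algorithm of [10] seeks a zero of $F_1(x,\lambda)=(D^2g,\,C(x))$. Its step is the solution of

$$D^2\big(g+Hs+J^\top\Delta\lambda\big)+Es=0\,,\qquad Js=-C(x)\,.\tag{4.1}$$

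This is equation (4.3) of [10]. The equivalent ways of solving it that are offered there are covered by Remark 5.1 below.

ALGORITHM 4.1 (AFFINE SCALING). Start from $(x,\lambda)$ with $x>0$, and repeat while $F_1(x,\lambda)\ne0$:

1. Solve (4.1) for $(s,\Delta\lambda)$.
2. Pick $\tau\in(0,1)$ and let $\alpha=\tau/\theta$, with $\theta$ from (3.4).
3. Replace $(x,\lambda)$ by $(x+\alpha s,\lambda+\Delta\lambda)$.

THEOREM 4.1. *Let Assumptions 2.1 hold and let $w_*$ satisfy the standard Newton assumptions. If $1-\tau\le\kappa\|F_1(x,\lambda)\|$ for a fixed $\kappa$, then Algorithm 4.1 is locally q–quadratically convergent to $(x_*,\lambda_*)$. Along any generated sequence converging to $(x_*,\lambda_*)$, the vectors $\nabla_x\ell(x,\lambda)$ converge r–quadratically to $z_*$.*

*Proof.* Put $z=g^+$, $w=(x,\lambda,z)$, and $\varepsilon=\|(x,\lambda)-(x_*,\lambda_*)\|$. Since $z_*=\nabla_x\ell(x_*,\lambda_*)\ge0$,

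$$\|z-z_*\|\le\|g-z_*\|=\mathcal O(\varepsilon)\,,\tag{4.2}$$

and hence $\|w-w_*\|=\mathcal O(\varepsilon)$.

We have $XD^{-2}E=Z$, because $D_{ii}^2=x_i$ whenever $E_{ii}\neq0$. Multiplication by the invertible matrix $XD^{-2}$ therefore turns the first equation of (4.1) into

$$X\big(g+Hs+J^\top\Delta\lambda\big)+Zs=0\,.$$

This is (3.3) with $b=0$, after $\Delta z$ has been eliminated by (3.1). So (4.1) is equivalent to (3.1)–(3.3) at $w$, and it has a unique solution for small $\varepsilon$.

Next, the pair $(g_i-z_i,\;x_iz_i)$ equals $(0,\,x_ig_i)$ if $g_i\ge0$ and $(g_i,\,0)$ otherwise. In both cases its norm is $|(D^2g)_i|$, so $\|F(w)\|=\|F_1(x,\lambda)\|$.

Proposition 3.1 now applies, and the $(x,\lambda)$ part of (3.6) gives (3.8). Finally, (4.2) bounds $\|g-z_*\|$ by a multiple of a sequence that tends to zero q–quadratically, which is the r–quadratic rate. □

REMARK 4.1. A centered variant is proposed in [10, Remark 5.1]. It puts $\mu e$ on the right side of the first equation in (4.1), where $\mu=\sigma\min\{x_ig_i:g_i>0\}$ and $\sigma\in(0,1)$. We take $\mu=0$ if the set is empty. In the proof above, this only replaces $b=0$ by $b=\mu XD^{-2}e\ge0$, whose components are $\mu$ or $\mu x_i$. If $\sigma=\mathcal O(\|F_1(x,\lambda)\|)$, then $b=\mathcal O(\|F(w)\|^2)$, and Theorem 4.1 holds for this variant too.

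**5. The primal–dual interior–point Newton algorithms.** Both algorithms of this section use $b=\mu e$, where $\mu=\sigma\min_i x_iz_i$ and $\sigma\in(0,1)$.

ALGORITHM 5.1 (PRIMAL DUAL). Start from $w$ with $x>0$ and $z>0$, and repeat while $F(w)\neq0$:

1. Pick $\sigma\in(0,1)$ and solve (3.1)–(3.3) with $b=\mu e$.
2. Pick $\tau\in(0,1)$ and let $\alpha=\tau/\theta$, with $\theta$ from (3.5).
3. Replace $w$ by $w+(\alpha s,\Delta\lambda,\alpha\Delta z)$.

THEOREM 5.1. *Let Assumptions 2.1 hold and let $w_*$ satisfy the standard Newton assumptions. If $\max\{1-\tau,\sigma\}\le\kappa\|F(w)\|$ for a fixed $\kappa$, then Algorithm 5.1 is locally q–quadratically convergent to $w_*$.*

*Proof.* We have $b\ge0$ and $\|b\|\le\sigma\|Xz\|\le\kappa\|F(w)\|^2$, so Proposition 3.1 gives (3.8). □

The reduced algorithm obtains $\lambda$ from the adjoint equation and works with a basis $W$ of the null space of $J$:

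$$\lambda(x,z)=-C_y(x)^{-\top}\big(\nabla_yf(x)-z_y\big)\,,\qquad W=\begin{pmatrix}-C_y(x)^{-1}C_u(x)\\ I\end{pmatrix}.\tag{5.1}$$

Its residual is $F_3(x,z)=\big(W^\top(\nabla f-z),\,C(x),\,Xz\big)$. In place of (3.1) it uses

$$W^\top\big(Hs-\Delta z+\nabla f-z\big)=0\,,\tag{5.2}$$

with $H$ evaluated at $(x,\lambda(x,z))$.

ALGORITHM 5.2 (REDUCED PRIMAL DUAL). Start from $(x,z)$ with $x>0$ and $z>0$, and repeat while $F_3(x,z)\ne0$:

1. Pick $\sigma\in(0,1)$ and solve (5.2), (3.2), (3.3) with $b=\mu e$ for $(s,\Delta z)$.
2. Pick $\tau\in(0,1)$ and let $\alpha=\tau/\theta$, with $\theta$ from (3.5).
3. Replace $(x,z)$ by $(x+\alpha s,z+\alpha\Delta z)$.

THEOREM 5.2. *Let Assumptions 2.1 hold and let $w_*$ satisfy the standard Newton assumptions. If $\max\{1-\tau,\sigma\}\le\kappa\|F_3(x,z)\|$ for a fixed $\kappa$, then Algorithm 5.2 is locally q–quadratically convergent to $(x_*,z_*)$. Along any generated sequence converging to $(x_*,z_*)$, the vectors $\lambda(x,z)$ converge r–quadratically to $\lambda_*$.*

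*Proof.* Put $\lambda=\lambda(x,z)$, $w=(x,\lambda,z)$, and $\varepsilon=\|(x,z)-(x_*,z_*)\|$. The function $\lambda(\cdot,\cdot)$ is continuously differentiable, and the first–order conditions give $\lambda(x_*,z_*)=\lambda_*$. Hence

$$\|\lambda-\lambda_*\|=\mathcal O(\varepsilon)\tag{5.3}$$

and $\|w-w_*\|=\mathcal O(\varepsilon)$.

Equation (3.1) can be written as

$$Hs-\Delta z+\nabla f-z=-J^\top(\lambda+\Delta\lambda)\,.$$

The matrix $J^\top$ is injective, and its range is the null space of $W^\top$. Thus $(s,\Delta z)$ satisfies (5.2) if and only if (3.1) holds for some $\Delta\lambda$, which is then unique. For small $\varepsilon$, the step of Algorithm 5.2 is therefore uniquely defined and is the $(s,\Delta z)$ part of the solution of (3.1)–(3.3) at $w$.

By (5.1) we have $(g-z)_y=0$, so $W^\top(\nabla f-z)=W^\top(g-z)=(g-z)_u$. Consequently $\|F(w)\|=\|F_3(x,z)\|$, and $\|b\|\le\kappa\|F(w)\|^2$ as before.

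Proposition 3.1 now applies, and the $(x,z)$ part of (3.6) gives (3.8). The r–quadratic rate follows from (5.3). □

REMARK 5.1. In [10] the steps may also be computed from symmetric systems or from null–space systems. These are nonsingular whenever $x>0$ and $F'(w)$ is nonsingular, and they give the same steps. Indeed, the symmetric systems come from eliminating $\Delta z$ and rescaling by invertible diagonal matrices.

For the null–space systems, note that (3.3) means $\Delta z=X^{-1}(b-Zs)-z$, and that (3.2) means $s=s^{\mathsf n}+Ws_u$ with $s^{\mathsf n}=(-C_y^{-1}C(x),\,0)$. Substitution in (5.2) gives

$$W^\top H^aW\,s_u=-W^\top\big(H^as^{\mathsf n}+\nabla f-X^{-1}b\big)\,,\qquad H^a=H+X^{-1}Z\,.$$

The solutions of this square system correspond one to one with those of (3.1)–(3.3), so its matrix is nonsingular. At the three points of Table 1.1, with the respective choices of $b$, it becomes (4.10), (5.7), and (5.15) of [10].

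**6. General nonlinear programming.** Suppose now that the constraints $C(x)=0$ have no state–control structure, and retain only the first of Assumptions 2.1. The proofs of Propositions 2.1 and 3.1 and of Theorems 4.1 and 5.1 never use $C_y$, so these results remain valid.

For Algorithm 5.2, observe that regularity gives $J$ full row rank near $x_*$. Following [10, Section 6], replace (5.1) by the least squares multiplier

$$\lambda(x,z)=-(JJ^\top)^{-1}J\,(\nabla f-z)$$

and by a matrix $W$ whose columns are an orthonormal basis of the null space of $J$. This multiplier is again continuously differentiable and equals $\lambda_*$ at $(x_*,z_*)$. Moreover $g-z=WW^\top(\nabla f-z)$, so once more $\|F(w)\|=\|F_3(x,z)\|$. The rest of the proof of Theorem 5.2 is unchanged. The basis $W$ need not even depend continuously on $x$, and the result of Goodman [6] invoked in [10] for this extension is not required.

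**7. Summary.** The three algorithms of [10] compute the Newton step of one smooth mapping, at points that depend on their iterates in a locally Lipschitz way. Under Assumptions 2.1, the standard Newton assumptions, and the parameter rules of [10], their well–posedness and q–quadratic convergence follow from the usual Newton estimate and a bound on the step length read off from the linearized complementarity equation. The argument uses regularity only to invert $F'(w_*)$. It uses nondegeneracy for that purpose and to keep $x_i+z_i$ away from zero. It does not address problems in which either hypothesis fails.
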